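\documentclass[9pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{sigmodel}{Signal Model}
\newcommand{\xhat}{\hat{x}}
\newcommand{\xg}{\tilde{x}}
\newcommand{\Nhat}{\hat{N}}
\newcommand{\smax}{S_{\max}}
\newcommand{\ssys}{\sigma_{sys}}
\newcommand{\eps}{\epsilon}
\newcommand{\eerr}{\epsilon_{\text{err}}}
\newcommand{\tdet}{\tau_{\text{det}}}
\newcommand{\tkf}{\tau_{KF}}
\newcommand{\diff}{\text{diff}}
\newcommand{\init}{\text{init}}
\newcommand{\CSres}{\text{CSres}}
\newcommand{\add}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{KF-CS Stability: A Short Proof by Exchanging Kalman Gains}
\author{Claude}
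\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Vaswani's stability theorem for KF-CS, a recursive estimator of sparse signal sequences whose support is unknown and changing. The theorem says that, soon after each support change, KF-CS is with high probability close to the Kalman filter (KF) that knows the support. The idea of the proof is to compare the gain of KF-CS with the gain of that filter. This gives a mean square contraction at every step, so no convergence theory for the Riccati equation is needed. It also gives an explicit settling time.
\end{abstract}

\section{Introduction}
Suppose that a sparse vector drifts over time, that its support occasionally grows, and that at each instant we observe fewer noisy linear measurements than the vector has entries. Dynamic MRI is the standard motivating example. We want to update an estimate of the vector as each observation arrives.

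A single such vector can be recovered by compressed sensing (CS), e.g. by the Dantzig selector \cite{dantzig}. A sequence with known support can be tracked by a Kalman filter (KF) \cite{ekf}. Vaswani's KF-CS \cite{kfcsicip,kfcspap,kfcs} combines the two: it filters on the estimated support and applies CS to the residual to find new indices. The main theorem about it \cite[Theorem 1]{kfcs} says that, after each support change, it approaches the genie-aided KF, which is told the support. The proof in \cite{kfcs} uses the convergence theorem for the Riccati recursion, the stability of the limiting filter and a matrix norm adapted to that filter. It then controls a recursion driven by the mismatch between two sequences of gains. {\em Our goal} is to prove the theorem without any of these steps.

In this work, we start from the fact that the genie-aided estimate is an orthogonal projection of the signal. Hence, within any family of linear estimates, the one closest to the signal is also the one closest to the genie-aided estimate. So a KF that has just been restarted from least squares (LS), as in KF-CS, gets at least as close to the genie with its own gain as it would with the genie's gain. But when two filters use the same gain, the new observation cancels from their difference, and what remains is a contraction.

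The closest earlier work is \cite{kfcs} and its precursor \cite{kfcspap}. We know of no other proof of the theorem, and our thresholding argument is taken from these papers. Later stability results for recursive CS, such as \cite{zhan}, treat other algorithms; see the review \cite{review}. Forgetting of initial conditions by the KF is known for much more general systems \cite{ocone,rawlings}. Exponential rates follow from contraction of the Riccati map in the Riemannian metric \cite{bougerol} or the Thompson metric (see \cite{parktu}), or from contraction of the steady state filter in a weighted norm \cite{kozdoba}. We use none of these results. Testing the Kalman gain against a suboptimal one is a classical way to compare error covariances \cite{andersonmoore,bitmead}. Our contribution is to apply it directly to the distance between the two estimates, in a norm in which every step contracts, and to do so without conditioning on the support detection event.

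{\em The plan of the paper is the following.} Sec. \ref{model} recalls the model and the algorithm, and Sec. \ref{csres} gives the one CS bound that is needed. Sec. \ref{stab} states the stability theorem and compares its proof with the original one. Sec. \ref{concl} concludes. All proofs are in the Appendix; the new argument is in Appendix \ref{pf_kf}.

\subsection{Notation and Problem Definition}
We mostly keep the notation of \cite{kfcs}. A prime denotes transpose, $\|\cdot\|_k$ is the $\ell_k$ norm or the matrix norm it induces, and $\|\cdot\|=\|\cdot\|_2$. For an index set $T$, $v_T$ and $A_T$ consist of the entries of $v$ and the columns of $A$ indexed by $T$, and $A_T^\dag:=(A_T'A_T)^{-1}A_T'$. The $m\times m$ diagonal matrix $I_T$ has ones on $T$ and zeros elsewhere. A square matrix is {\em supported on $T$} if it vanishes outside $T\times T$. Symmetric matrices are compared in the positive semidefinite order. $\Q(z)$ is the probability that a standard Gaussian exceeds $z$.

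As in \cite{dantzig}, $\delta_S$ is the maximum of $\|A_T'A_T-I\|$ over $|T|\le S$, and $\theta_{S,S'}$ is the maximum of $\|A_U'A_V\|$ over disjoint $U,V$ with $|U|\le S$, $|V|\le S'$.

The signal $x_t\in\mathbb{R}^m$ has support $N_t$. For $t\ge1$ we observe
\begin{equation}
y_t=Ax_t+w_t,\quad \E[w_t]=0,\quad \E[w_tw_t']=\sigma^2I,
\label{obs}
\end{equation}
where $A$ is $n\times m$ with unit norm columns and $\sigma>0$. The $w_t$ are i.i.d. and independent of the signal sequence.

\begin{definition}[Define $\gamma$, $B_*$]
Given a bound $\smax$ on the support size and a CS parameter $\lambda>0$, let
\[
\gamma:=1-\delta_{2\smax}-\theta_{\smax,2\smax},\quad B_*:=16\smax\lambda^2/\gamma^2 .
\]
\end{definition}
The condition $\smax\le S_{**}$ of \cite{kfcs} says that $\gamma>0$. The number $B_*$ is the squared error bound of \cite[Theorem 1.1]{dantzig}, which sets the threshold in \cite{kfcspap,kfcs}.

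\begin{definition}[Define $\xhat_t$, $\Nhat_t$, $\Delta_t$, $\Delta_{e,t}$]
The KF-CS estimates of $x_t$ and $N_t$ are $\xhat_t$ and $\Nhat_t$. The misses and the extras at the start of step $t$ are $\Delta_t:=N_t\setminus\Nhat_{t-1}$ and $\Delta_{e,t}:=\Nhat_{t-1}\setminus N_t$.
\end{definition}

\section{Kalman Filtered CS residual (KF-CS)}
\label{model}
\subsection{Signal Model}
The theorem concerns a random walk on a growing support \cite[Signal Model 2]{kfcs}.
\begin{sigmodel}
\label{rw}
\begin{enumerate}
\item The sets $N_0\subseteq N_1\subseteq\cdots$ are deterministic, and $|N_t|\le\smax$.
\item They change only at the times $t_j=1+jd$, $j=0,\dots,K-1$. At $t_j$, a nonempty set $\add(j)$ of at most $S_a$ new indices is added. We put $t_K:=\infty$.
\item $x_t=x_{t-1}+\nu_t$, where $x_0\sim\n(0,\sigma_{sys,0}^2I_{N_0})$ and the increments $\nu_t\sim\n(0,\ssys^2I_{N_t})$ are mutually independent, and $\ssys>0$.
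\end{enumerate}
\end{sigmodel}

\subsection{KF-CS algorithm and the genie-aided KF}
A {\em KF step on $T$} takes a pair $(\xhat_{t-1},P_{t-1})$ to $(\xhat_{t,\init},P_t)$, where
\begin{align}
P_{t|t-1}&=P_{t-1}+\ssys^2I_T, & R_t&=AP_{t|t-1}A'+\sigma^2I,\nonumber\\
K_t&=P_{t|t-1}A'R_t^{-1}, & P_t&=(I-K_tA)P_{t|t-1},
\label{kf}
\end{align}
and $\xhat_{t,\init}=\xhat_{t-1}+K_t(y_t-A\xhat_{t-1})$. If the input pair is supported on $T$, so is the output pair. An {\em LS restart on $T$} outputs the pair supported on $T$ with
\begin{equation}
(\xhat_t)_T=A_T^\dag y_t,\quad (P_t)_{T,T}=\sigma^2(A_T'A_T)^{-1}.
\label{ls}
\end{equation}

The theorem is about KF-CS with deletion turned off ($\alpha_{del}=0$ in \cite{kfcs}). It starts from a set $\Nhat_0$, and from $\xhat_0$ and $P_0\ge0$ supported on that set. At each $t\ge1$ it does the following.
\begin{enumerate}
\item {\em Initial KF.} Take a KF step on $\Nhat_{t-1}$.
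\item {\em CS-residual.} With $y=y_t-A\xhat_{t,\init}$, let $\hat\beta_t$ solve
\begin{equation}
\min_\zeta\|\zeta\|_1\ \text{ s.t. }\ \|A'(y-A\zeta)\|_\infty\le\lambda,
\label{ds}
\end{equation}
and put $\xhat_{t,\CSres}=\xhat_{t,\init}+\hat\beta_t$.
\item {\em Detection.} Put $\Nhat_t=\Nhat_{t-1}\cup\{i:|(\xhat_{t,\CSres})_i|>\alpha\}$.
\item {\em Final LS.} If $\Nhat_t=\Nhat_{t-1}$, put $\xhat_t=\xhat_{t,\init}$. Otherwise obtain $(\xhat_t,P_t)$ by an LS restart on $\Nhat_t$.
\end{enumerate}

The {\em genie-aided KF} starts from $(0,\sigma_{sys,0}^2I_{N_0})$ and takes a KF step on $N_t$ at each $t$. We mark its estimate and its matrices with a tilde, and put $\diff_t:=\xhat_t-\xg_t$. The only property of the KF that we quote is the defining one \cite{ekf}: $\xg_t$ is the linear minimum mean square error estimate of $x_t$, i.e. it is linear in $y_1,\dots,y_t$ and $x_t-\xg_t$ is uncorrelated with them. This does not require Gaussian noise.

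\section{Analyzing the CS-residual step}
\label{csres}
We need the following known bound \cite{dantzig,caizhang}. To keep the paper self-contained, we prove it in Appendix \ref{pf_ds}.
\begin{proposition}
\label{dsbnd}
Let $\gamma>0$ and $y=A\beta+w$, where $\beta$ has at most $\smax$ nonzero entries and $\|A'w\|_\infty\le\lambda$. Then every solution $\hat\beta$ of (\ref{ds}) satisfies $\|\hat\beta-\beta\|_\infty\le\sqrt{B_*}/2$.
\end{proposition}

The KF residual equals $A(x_t-\xhat_{t,\init})+w_t$, and $x_t-\xhat_{t,\init}$ is supported on $N_t\cup\Nhat_{t-1}$. So, if $\gamma>0$ and $\|A'w_t\|_\infty\le\lambda$, then
\begin{equation}
\Nhat_{t-1}\subseteq N_t\ \Longrightarrow\ \|\xhat_{t,\CSres}-x_t\|_\infty\le\sqrt{B_*}.
\label{csbnd}
\end{equation}

\section{KF-CS Error Stability}
\label{stab}
As in \cite{kfcs}, there are two things to show: the new support is found soon after $t_j$, and from then on KF-CS approaches the genie-aided KF. The time at which the support is found depends on the signal and the noise. We therefore study filters restarted at {\em deterministic} times, and then use the fact that KF-CS coincides with one of them.

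\subsection{The Stability Result}
Fix $\eps\in(0,1)$ and $\eerr>0$. The first lemma deals with detection.
\begin{lemma}
\label{det}
Let $x_t$ obey Signal Model \ref{rw}, and suppose that
\begin{enumerate}
\item {\em (initialization)} $\Nhat_0=N_0$;
\item {\em (measurements)} $\gamma>0$ and $\|w_t\|_\infty\le\lambda/\|A\|_1$ for all $t$;
\item {\em (algorithm)} $\alpha=\sqrt{B_*}$;
\item {\em (signal model)} $d>\tdet$, where
\begin{equation}
\tdet:=\left\lceil\frac{4B_*}{\ssys^2\,[\Q^{-1}((1-\eps)^{1/S_a}/2)]^2}\right\rceil-1 .
\label{taudet}
\end{equation}
\end{enumerate}
Then, for every $t\ge1$,
\begin{equation}
\Nhat_{t-1}\cup\{i:|(x_t)_i|>2\alpha\}\ \subseteq\ \Nhat_t\ \subseteq\ N_t .
\label{incl}
\end{equation}
Moreover, the events $E_j:=\{\Nhat_t=N_t,\ \forall\,t\in[t_j+\tdet,t_{j+1}-1]\}$ satisfy $\Pr(E_0\cap\dots\cap E_j)\ge(1-\eps)^{j+1}$.
\end{lemma}

See Appendix \ref{pf_det} for the proof. For a nonempty set $N$ such that $A_N$ has full column rank, let $\mu$ be the smallest eigenvalue of $A_N'A_N$, and let
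\begin{equation}
\rho:=\frac{\sigma^2}{\sigma^2+\mu\ssys^2}<1,\qquad c_N:=\frac{|N|\sigma^2}{\mu(1-\rho^2)} .
\label{rho}
\end{equation}
When $|N|\le\smax$ we have $\mu\ge1-\delta_{\smax}\ge\gamma$. The next lemma is the main step.

\begin{lemma}
\label{contr}
Let $x_t$ obey Signal Model \ref{rw} and let $\delta_{\smax}<1$. Put $N=N_{t_j}$ and fix $s\in[t_j,t_{j+1})$. Let $\xhat^s_t$ be the estimate obtained by an LS restart on $N$ at time $s$, followed by KF steps on $N$. Then
\[
\E\|\xhat^s_t-\xg_t\|^2\le\frac{|N|\sigma^2}{\mu}\,\rho^{2(t-s)},\quad s\le t<t_{j+1}.
\]
\end{lemma}

Summing over the possible restart times transfers this to KF-CS.

\begin{corollary}
\label{cor}
Assume the conditions of Lemma \ref{det} and put $N=N_{t_j}$. For $t_j\le t_*\le t<t_{j+1}$,
\begin{equation}
\E\big[\|\diff_t\|^2\,\mathbf{1}\{\Nhat_{t_*}=N\}\big]\le c_N\,\rho^{2(t-t_*)} .
\label{ms}
\end{equation}
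Let $\tkf=\tkf(\eps,\eerr,N)$ be the least integer $k\ge0$ such that
\begin{equation}
c_N\,\rho^{2k}<\eerr\,\eps\,(1-\eps)^{|N|}.
\label{taukf}
\end{equation}
Then, for all $t\in[t_j+\tdet+\tkf,\ t_{j+1}-1]$,
\begin{equation}
\Pr(\|\diff_t\|^2\le\eerr\mid E_j)>1-\eps .
\label{cond}
\end{equation}
\end{corollary}

Both results are proved in Appendix \ref{pf_kf}. Together with Lemma \ref{det}, they give \cite[Theorem 1]{kfcs}.

\begin{theorem}[KF-CS Stability]
\label{main}
Assume the conditions of Lemma \ref{det}, and let $d>\tdet+\tkf(\eps,\eerr,N_{t_j})$ for each $j$. Then
\begin{enumerate}
\item $\Pr(\|\diff_t\|^2\le\eerr)>(1-\eps)^{j+2}$ for every $j=0,\dots,K-1$ and every $t\in[t_j+\tdet+\tkf(\eps,\eerr,N_{t_j}),\ t_{j+1}-1]$;
\item with probability at least $(1-\eps)^K$, $|\Delta_t|\le S_a$ and $|\Delta_{e,t}|=0$ for all $t$;
\item with probability at least $(1-\eps)^K$, there are no misses and no extras, i.e. $\Nhat_t=N_t$, for all $t\in[t_j+\tdet,t_{j+1}-1]$ and all $j$.
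\end{enumerate}
\end{theorem}

See Appendix \ref{pf_main} for the proof.

\begin{remark}
\label{endpt}
In \cite{kfcs}, the third claim is proved in the form given above, but is printed as $|\Delta|=|\Delta_e|=0$. Since $\Delta_t$ is defined from $\Nhat_{t-1}$, the printed form asks for detection one step earlier. It is false when $\tdet=0$, because $\Delta_{t_j}\supseteq\add(j)$. It is true whenever $\tdet\ge1$. We check this in Appendix \ref{pf_end}, which is not used elsewhere.
\end{remark}

\subsection{Discussion}
The hypotheses, the detection delay and the probabilities are those of \cite{kfcs}. There, $\tkf$ is an unspecified delay with property (\ref{cond}). Our proof of the theorem uses only that property, so it applies to any such delay, and (\ref{taukf}) supplies an explicit one that is logarithmic in $1/\eerr$. Corollary 1 of \cite{kfcs} conditions on detection by an arbitrary time $t_*$. This version also follows from (\ref{ms}). Indeed, (\ref{incl}) gives $\Pr(\Nhat_{t_*}=N)\ge(2\Q(2\alpha/\ssys))^{|N|}$, and this number can replace $(1-\eps)^{|N|}$ in (\ref{taukf}).

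The proof is simpler than the original in three ways. First, it takes no limits. We never show that the covariances or the gains converge, or that the gains of the two filters are close. Second, all covariances are unconditional. The proof in \cite{kfcs} works conditionally on correct detection, an event that changes the law of the signal, so the usual covariance formulas need further justification there. Summing over restart times removes this issue. Third, the detection probabilities multiply because different sets $\add(j)$ involve different coordinates, so no Markov argument is needed.

Lemma \ref{contr} is short because it uses the structure of this problem: the state transition is the identity, every coordinate in $N$ receives fresh process noise, $A_N$ has full column rank, and an LS restart at a fixed time reports its true error covariance. It does not replace the general theory of KF stability.

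\section{Conclusions and Future Work}
\label{concl}
KF-CS stability follows from the Dantzig selector bound, orthogonality, and the one-step optimality of the Kalman gain. Like the original theorem, the result needs $\gamma>0$ and does not allow support removals. Lemma \ref{contr} itself uses only second moments and the full rank of $A_N$. Weakening the condition on $A$ is therefore a question about the detection step alone.

\appendix

\subsection{Bounding the Dantzig selector error}
\label{pf_ds}
This is the argument of \cite{dantzig}, in the sharper form due to \cite{caizhang}. Let $S=\smax$ and $h=\hat\beta-\beta$. Since $\beta$ is feasible, $\|A'Ah\|_\infty\le2\lambda$ and $\|\hat\beta\|_1\le\|\beta\|_1$. By the latter, the support of $\beta$ carries at least half of $\|h\|_1$. Hence so does the set $U$ of the $S$ entries of $h$ of largest magnitude. With $a=\|h_U\|_1/S$, we thus have $\|h_{U^c}\|_\infty\le a$ and $\|h_{U^c}\|_1\le Sa$. So, for any vector $g$,
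\begin{equation}
|g_{U^c}'h_{U^c}|\le a\|g_V\|_1\le\|g_V\|\,\|h_U\|,
\label{tail}
\end{equation}
where $V$ indexes the $S$ entries of $g$ of largest magnitude outside $U$. Take $g=A'A_Uh_U$, so that $\|g_V\|\le\theta_{S,S}\|h_U\|$. Then
\begin{align*}
(1-\delta_S)\|h_U\|^2\le g_U'h_U&=h_U'A_U'Ah-g_{U^c}'h_{U^c}\\
&\le2\lambda\sqrt S\,\|h_U\|+\theta_{S,S}\|h_U\|^2 .
\end{align*}
As $1-\delta_S-\theta_{S,S}\ge\gamma$, we get $\|h\|_\infty\le\|h_U\|\le2\lambda\sqrt S/\gamma=\sqrt{B_*}/2$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{det}}
\label{pf_det}
We have $\|A'w_t\|_\infty\le\|A\|_1\|w_t\|_\infty\le\lambda$. If $\Nhat_{t-1}\subseteq N_{t-1}$, then by (\ref{csbnd}) each entry of $\xhat_{t,\CSres}$ is within $\alpha$ of that of $x_t$. So no index outside $N_t$ is detected, and every index with $|(x_t)_i|>2\alpha$ is. This proves (\ref{incl}) by induction from $\Nhat_0=N_0$.

Let $G_j$ be the event that $|(x_{t_j+\tdet})_i|>2\alpha$ for all $i\in\add(j)$. These entries are independent $\n(0,(\tdet+1)\ssys^2)$ variables, so by (\ref{taudet}),
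\[
\Pr(G_j)\ge\left[2\Q\left(\frac{2\alpha}{\ssys\sqrt{\tdet+1}}\right)\right]^{S_a}\ge1-\eps .
\]
The $G_j$ involve disjoint sets of coordinates and are therefore independent. By (\ref{incl}), $G_0\cap\dots\cap G_j\subseteq E_0\cap\dots\cap E_j$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{main}}
\label{pf_main}
For the first claim, multiply (\ref{cond}) by $\Pr(E_j)\ge(1-\eps)^{j+1}$. The event in the third claim is $E_0\cap\dots\cap E_{K-1}$, so that claim is part of Lemma \ref{det}. On this event $\Nhat_{t_j-1}=N_{t_j-1}$ for every $j$. By (\ref{incl}), it follows that $\Delta_t\subseteq\add(j)$ and $\Delta_{e,t}=\emptyset$ for $t\in[t_j,t_{j+1})$, which gives the second claim. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{contr} and Corollary \ref{cor}}
\label{pf_kf}
Write $z_t=\xhat^s_t$, and let $P_t$, $K_t$, $R_t$ be the matrices of this filter. They are deterministic, and all random vectors below have zero mean. Put $M(v):=\E\|Av\|^2$.

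{\em Orthogonality.} Since $x_t-\xg_t$ is uncorrelated with $y_1,\dots,y_t$, every linear function $z$ of these observations satisfies
\begin{equation}
M(x_t-z)=M(x_t-\xg_t)+M(z-\xg_t).
\label{pyth}
\end{equation}
On $N$, the LS error $x_s-z_s$ equals $-A_N^\dag w_s$. So its covariance is $P_s$, and
\begin{equation}
M(z_s-\xg_s)\le M(x_s-z_s)=\E\|A_NA_N^\dag w_s\|^2=|N|\sigma^2 .
\label{start}
\end{equation}

{\em Exchanging the gain.} Let $s<t<t_{j+1}$, and assume inductively that $x_{t-1}-z_{t-1}$ has covariance $P_{t-1}$. For a deterministic matrix $L$, put $z(L):=z_{t-1}+L(y_t-Az_{t-1})$. Then
\[
x_t-z(L)=(I-LA)(x_{t-1}-z_{t-1}+\nu_t)-Lw_t .
\]
By completing the square, the covariance of this error is
\begin{multline*}
(I-LA)P_{t|t-1}(I-LA)'+\sigma^2LL'\\
=P_t+(L-K_t)R_t(L-K_t)' .
\end{multline*}
Thus $z_t=z(K_t)$ has error covariance $P_t$, which continues the induction, and $L=K_t$ minimizes $M(x_t-z(L))$. By (\ref{pyth}), it also minimizes $M(z(L)-\xg_t)$. Compare it with $L=\tilde K_t$, for which $y_t$ cancels:
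\begin{equation}
M(z_t-\xg_t)\le M\big((I-\tilde K_tA)(z_{t-1}-\xg_{t-1})\big).
\label{swap}
\end{equation}

{\em Contraction.} By (\ref{kf}), $A\tilde K_t=I-\sigma^2\tilde R_t^{-1}$, and so
\[
A(I-\tilde K_tA)=\sigma^2\tilde R_t^{-1}A .
\]
The matrix $\tilde P_{t|t-1}$ is supported on $N$ and is at least $\ssys^2I_N$. Hence the symmetric matrix $\tilde R_t$ maps the range of $A_N$ into itself, and its eigenvalues there are at least $\sigma^2+\mu\ssys^2=\sigma^2/\rho$. Since $A(z_{t-1}-\xg_{t-1})$ lies in that range, (\ref{swap}) gives
\[
M(z_t-\xg_t)\le\rho^2M(z_{t-1}-\xg_{t-1}).
\]
Iterate this from (\ref{start}), and use $\|Av\|^2\ge\mu\|v\|^2$ for $v$ supported on $N$. This proves Lemma \ref{contr}. \hfill$\blacksquare$

For the corollary, suppose that $\Nhat_{t_*}=N$. By (\ref{incl}), the first time $s$ with $\Nhat_s=N$ lies in $[t_j,t_*]$, and the support estimate stays equal to $N$ until $t_{j+1}-1$. So KF-CS makes an LS restart on $N$ at $s$ and then takes KF steps on $N$, i.e. $\xhat_t=\xhat^s_t$. Therefore, for every outcome,
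\[
\|\diff_t\|^2\,\mathbf{1}\{\Nhat_{t_*}=N\}\le\sum_{s=t_j}^{t_*}\|\xhat^s_t-\xg_t\|^2 .
\]
Taking expectations and summing the geometric series from Lemma \ref{contr} gives (\ref{ms}).

Now let $t_*=t_j+\tdet$, so that $\{\Nhat_{t_*}=N\}=E_j$. Since $|N|\ge j+1$, Lemma \ref{det} gives $\Pr(E_j)\ge(1-\eps)^{|N|}$. For $t\ge t_*+\tkf$, Markov's inequality and (\ref{taukf}) then give
\[
\Pr(\|\diff_t\|^2>\eerr\mid E_j)\le\frac{c_N\,\rho^{2(t-t_*)}}{\eerr(1-\eps)^{|N|}}<\eps .
\]
This is (\ref{cond}). \hfill$\blacksquare$

\subsection{Proof of Remark \ref{endpt}}
\label{pf_end}
Let $\tdet\ge1$. At time $t_j+\tdet-1$, the entries in $\add(j)$ have at least half the variance used in Appendix \ref{pf_det}. So it suffices to repeat that argument at this time, with the level $2\alpha$ lowered to $\sqrt2\alpha$.

In the notation of Appendix \ref{pf_ds}, with $h=\xhat_{t,\CSres}-x_t$, take $i\in U$ and let $g$ be column $i$ of $A'A-I$. Since $g_i=0$, we have $\|g_{U\cup V}\|\le\min(\delta_{2S},\theta_{S,2S})\le(1-\gamma)/2$. By (\ref{tail}) and $\|h_U\|\le\alpha/2$,
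\[
|(A'Ah)_i-h_i|=|g'h|\le(\|g_U\|+\|g_V\|)\frac{\alpha}{2}\le\frac{(1-\gamma)\alpha}{\sqrt8}.
\]
If $S\ge2$, then $|(A'Ah)_i|\le2\lambda\le\gamma\alpha/\sqrt8$. So $\|h\|_\infty\le\alpha/\sqrt8<(\sqrt2-1)\alpha$, and every entry of $x_t$ above $\sqrt2\alpha$ in magnitude is detected.

If $S=1$, then $K=1$, and we may take $U=N_t=\{i\}$. The constraint in (\ref{ds}) gives $|(A'Ah-A'w_t)_i|\le\lambda\le\gamma\alpha/\sqrt8$, so $|h_i-(A'w_t)_i|\le\alpha/\sqrt8$. Thus $i$ is detected whenever $|(x_t+A'w_t)_i|>\sqrt2\alpha$. This is at least as likely as $|(x_t)_i|>\sqrt2\alpha$, because an independent shift cannot increase the probability that a centered Gaussian lies in a symmetric interval. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{dantzig}
E.~Cand\`es and T.~Tao, ``The Dantzig selector: statistical estimation when $p$ is much larger than $n$,'' {\em Annals of Statistics}, vol.~35(6), 2007.

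\bibitem{ekf}
T.~Kailath, A.~H. Sayed, and B.~Hassibi, {\em Linear Estimation}, Prentice Hall, 2000.

\bibitem{kfcsicip}
N.~Vaswani, ``Kalman filtered compressed sensing,'' in {\em ICIP}, 2008, arXiv:0804.0819.

\bibitem{kfcspap}
N.~Vaswani, ``Analyzing least squares and Kalman filtered compressed sensing,'' in {\em ICASSP}, 2009, arXiv:0903.5074.

\bibitem{kfcs}
N.~Vaswani, ``KF-CS: Compressive sensing on Kalman filtered residual,'' arXiv:0912.1628, 2009.

\bibitem{zhan}
J.~Zhan and N.~Vaswani, ``Time invariant error bounds for modified-CS based sparse signal sequence recovery,'' arXiv:1305.0842, 2013.

\bibitem{review}
N.~Vaswani and J.~Zhan, ``Recursive recovery of sparse signal sequences from compressive measurements: A review,'' arXiv:1602.04518, 2016.

\bibitem{ocone}
D.~Ocone and E.~Pardoux, ``Asymptotic stability of the optimal filter with respect to its initial condition,'' {\em SIAM J. Control Optim.}, vol.~34, pp. 226--243, 1996.

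\bibitem{rawlings}
J.~B. Rawlings, T.~Quah, and M.~A. M\"uller, ``On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective,'' arXiv:2609.18925, 2026.

\bibitem{bougerol}
P.~Bougerol, ``Kalman filtering with random coefficients and contractions,'' {\em SIAM J. Control Optim.}, vol.~31, pp. 942--959, 1993.

\bibitem{parktu}
S.~Park and S.~Tu, ``Short-context prediction in continuous-state dynamical systems,'' arXiv:2612.21956, 2026.

\bibitem{kozdoba}
M.~Kozdoba, J.~Marecek, T.~Tchrakian, and S.~Mannor, ``On-line learning of linear dynamical systems: Exponential forgetting in Kalman filters,'' arXiv:1809.05870, 2018.

\bibitem{andersonmoore}
B.~D.~O. Anderson and J.~B. Moore, {\em Optimal Filtering}, Prentice-Hall, 1979.

\bibitem{bitmead}
R.~R. Bitmead, M.~R. Gevers, I.~R. Petersen, and R.~J. Kaye, ``Monotonicity and stabilizability properties of solutions of the Riccati difference equation: Propositions, lemmas, theorems, fallacious conjectures and counterexamples,'' {\em Systems \& Control Letters}, vol.~5, pp. 309--315, 1985.

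\bibitem{caizhang}
T.~T. Cai and A.~Zhang, ``Compressed sensing and affine rank minimization under restricted isometry,'' {\em IEEE Trans. Sig. Proc.}, vol.~61(13), 2013.

\end{thebibliography}
\end{document}
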